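# Linear Convergence Without Constraint Violation in Strongly Monotone Generalized Nash Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—The forward-backward (FB) algorithm for generalized Nash equilibrium problems may violate the coupling constraints before it converges. We ask whether different multipliers can prevent this when the agents keep their gradient update. We consider deterministic games with a strongly monotone Lipschitz pseudogradient, affine coupling inequalities, no local constraints, and a primal stepsize in the usual small range. For condition numbers of at least two, we obtain two answers. If the initial pair is feasible and complementary but its residual is uncertain, there is a stepsize threshold, which we determine up to absolute constants. Below it, a preconditioned FB algorithm with a vanishing margin is always feasible and converges at the order of rate of unconstrained gradient play. Above it, no pricing rule guarantees both feasibility and convergence. If instead the agents start at rest in the interior, and the constraints have full row rank and are fewer than the variables, we find the optimal worst-case asymptotic rate up to absolute constants, except in one intermediate parameter range. For $m$ orthogonal constraints and fixed stepsize and conditioning, the optimal time constant grows like $\log m$.**

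***Index Terms*—Linear convergence, generalized Nash equilibrium problems, safe pricing, lower bounds.**

## I. Introduction

In a generalized Nash equilibrium problem (GNEP), selfish agents compete for resources of limited capacity. A standard solution method is the preconditioned forward-backward (FB) algorithm [2], in which a coordinator measures the loads and posts prices, and the agents respond with a gradient step. Building on [3], Franci and Bianchi [1] proved that this iteration is contractive when the game is strongly monotone and the inequality constraints have full row rank.

If the iterates are actually played, for instance as charging powers or link flows, the capacities must hold at every step. The FB algorithm does not ensure this. The projected pseudogradient method does, but its projection couples the agents' updates [1, Remark 2]. We therefore ask: *can prices alone keep gradient-playing agents feasible and drive them to the equilibrium, and how fast?*

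The closest results are on safe pricing for network utility maximization [4], [5], from which we take the idea of a vanishing safety margin. There, users with separable utilities best-respond to prices, and [5] obtains logarithmic regret and a sublinear last-iterate rate. Violation-free distributed optimization methods [6], [7] achieve feasibility by redesigning the primal update. Gradient play steered through load measurements is studied in [8], with noise and local constraints, but the coupling constraints are met only in the limit. We know of no linear rate, and no impossibility result, for always-feasible pricing of gradient play in an unknown game.

*Contributions:* We call a pricing rule *safe* if it keeps all iterates feasible in every game consistent with its prior information. For stepsizes satisfying Assumption 1 below and condition number at least two, we show the following.

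- From a feasible, complementary initial pair with uncertain residual, safe convergence has a stepsize threshold, given up to absolute constants by a local inradius of the feasible set. Below it, safety costs only a constant factor in the time constant. Above it, every safe rule diverges exponentially on a game that starts at its own equilibrium. No rank condition is needed.
- From an interior rest point, and with full row rank, safe linear convergence is always possible. When there are more variables than constraints, our upper and lower bounds on the worst-case asymptotic rate match outside one parameter range. The FB algorithm with a margin is optimal if the feasible cone is not too narrow. For very narrow cones, a rule that repeatedly retreats into the interior is optimal.

The starting point is that the FB algorithm, at the critical dual stepsize excluded in [1], is an exact projection computed with an outdated pseudogradient. Critical stepsizes were studied in [9], and the resulting iteration resembles that of [10]. Our impossibility proof follows the spirit of the limits of feedback in [11]. The retreating rule borrows from iterative learning control [12] and from the use of return paths in safe exploration [13].

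*Notation:* Norms are Euclidean, and $\mathbf 1$ is the vector of ones. For a nonempty closed convex set $C$, we write $\mathrm{proj}_C$ for the projection, $\mathrm N_C$ for the normal cone, and $Q_C:=\mathrm{Id}-\mathrm{proj}_C$. Both $\mathrm{proj}_C$ and $Q_C$ are firmly nonexpansive. We write $f\asymp g$ if $f/g$ lies between two positive absolute constants.

## II. Problem Description

### A. Generalized Nash Equilibrium Problem

Each agent $i$ minimizes a cost $J_i(x_i,x_{-i})$, convex and continuously differentiable in $x_i$. The joint action must lie in $\mathcal X:=\{x\in\mathbb R^n\mid Ax\le b\}$, where $A\in\mathbb R^{m\times n}$. We scale the rows $a_j^\top$ of $A$ to unit norm and define the slack

$$s(x):=\min_j\,(b_j-a_j^\top x),$$

which is concave and 1-Lipschitz. The pseudogradient is $F:=\mathrm{col}((\nabla_{x_i}J_i)_i)$.

*Standing Assumption 1 (Strong monotonicity):* $F$ is $\mu$-strongly monotone and $\ell$-Lipschitz on $\mathbb R^n$, and $\mathcal X\neq\emptyset$. □

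The variational equilibrium $x^\star$ is then the unique solution of $x=\mathrm{proj}_{\mathcal X}(x-\alpha F(x))$, for any $\alpha>0$. As in [1], the agents respond to prices $\lambda^k\ge0$ by

$$x^{k+1}=x^k-\alpha\,[F(x^k)+A^\top\lambda^k].\tag{1}$$

We set

$$\kappa:=\ell/\mu,\qquad h:=\alpha\mu,\qquad \eta:=\alpha\ell,\qquad \rho:=1-h/2 .$$

*Assumption 1 (Stepsize):* $0<\alpha\le\mu/(5\ell^2)$. □

This condition reads $5\eta^2\le h$, and it implies $h\le\eta\le1/5$.

### B. Safe Pricing Rules

The coordinator knows $A,b,\alpha,\mu,\ell$ and a *start* $(x^0,\bar\lambda,G)$, with $x^0\in\mathcal X$, $\bar\lambda\ge0$ and

$$\|F(x^0)+A^\top\bar\lambda\|\le G.\tag{2}$$

Let $\mathcal G$ be the set of maps $F$ satisfying Standing Assumption 1 and (2). Each of them is the pseudogradient of a game with scalar actions, namely $J_i(x)=\int_0^{x_i}F_i(t,x_{-i})\,dt$.

A *pricing rule* chooses $\lambda^k$ as a deterministic function of these data and of $x^1,\dots,x^k$. The rules that we construct use only the loads $Ax^i$. A rule is *safe* if $x^k\in\mathcal X$ for all $k$ and all $F\in\mathcal G$. It is *convergent* if $x^k\to x^\star$ for all $F\in\mathcal G$. It has *time constant* $\tau$ if

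$$\limsup_{k\to\infty}\|x^k-x^\star\|^{1/k}\le e^{-1/\tau}\qquad\text{for all }F\in\mathcal G.$$

By (1), $A^\top\lambda^k$ then converges at the same rate. We consider two kinds of start.

*Assumption 2 (Uncertain start):* $G>0$ and $\bar\lambda^\top(b-Ax^0)=0$. □

Examples are a feasible point with $\bar\lambda=0$, or the old equilibrium after a bounded change in the marginal costs. We define

$$r:=\max\{s(x)\mid\|x-x^0\|\le G/\ell\},\qquad \alpha^\star:=r/G.\tag{3}$$

Thus $r$ is the radius of the largest feasible ball centered within $G/\ell$ of $x^0$.

*Assumption 3 (Settled start):* $G=0$, $s(x^0)>0$, and $A$ has full row rank. □

Here the agents are at rest under a known price that leaves spare capacity, cf. [5, Assumption 3]. We define

$$\nu:=\min\{\|d\|\mid Ad\ge\mathbf 1\}\ge1,\qquad K:=\eta^2\nu,\tag{4}$$

and denote the minimizer by $d$. The number $1/\nu$ is the classical width of the feasible cone [14].

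### C. The FB Algorithm With a Margin

Given a nonempty tightened set $\mathcal X_k=\{x\mid Ax\le b_k\}$ and a forecast $\hat F^k$ of $F(x^k)$, let $\lambda^k$ solve the $m$-dimensional complementarity problem

$$0\le\lambda^k\ \perp\ b_k-A(x^k-\alpha\hat F^k)+\alpha AA^\top\lambda^k\ge0.\tag{5}$$

These are the optimality conditions of $p^k:=\mathrm{proj}_{\mathcal X_k}(x^k-\alpha\hat F^k)$. Hence a solution exists, $\alpha A^\top\lambda^k=Q_{\mathcal X_k}(x^k-\alpha\hat F^k)$, and

$$x^{k+1}=p^k-\alpha(F(x^k)-\hat F^k),\qquad s(x^{k+1})\ge\inf_{\mathcal X_k}s-\alpha\|F(x^k)-\hat F^k\|.\tag{6}$$

Only $A\hat F^k$ enters (5). Every forecast $F(x^i)$ with $i<k$ is therefore available, because $\alpha AF(x^i)=Ax^i-Ax^{i+1}-\alpha AA^\top\lambda^i$.

The *FB algorithm with a margin* is (1), (5) with $\hat F^0=-A^\top\bar\lambda$ and $\hat F^k=F(x^{k-1})$. To see the reason for the name, let $AA^\top=I$. Then (5) becomes

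$$\lambda^{k+1}=\mathrm{proj}_{\mathbb R^m_{\ge0}}\big(\lambda^k+\tfrac1\alpha[2Ax^{k+1}-Ax^k-b_{k+1}]\big).\tag{7}$$

This is the dual update in [1, Eq. (5)], with tightened capacities and the critical stepsize $\beta=1/\alpha$. For general $A$ of full row rank, $\beta$ is replaced by the preconditioner $(\alpha AA^\top)^{-1}$.

The following statement collects our main conclusions.

**Theorem 1:** Let Assumption 1 hold and $\kappa\ge2$.

(i) Let Assumption 2 hold. If $\alpha\le\alpha^\star/6$, the FB algorithm with a suitable margin is safe and has time constant $8/h$. If $\alpha\ge48\alpha^\star$, no rule is both safe and convergent.

(ii) Let $A$ have full row rank and $n>m$. Let $\tau^\star$ be the supremum, over settled starts, of the infimum of the time constants of safe rules. Then

$$\tau^\star\asymp\frac{1+K}{h}\quad\text{if }K\le\frac1h,\qquad\qquad\tau^\star\asymp\frac{\log\nu}{h^2}\quad\text{if }K\ge\frac1{h^2}.$$

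## III. Contractivity Analysis

With tightened set $C$ and forecast $F(y)$, one step of (1), (5) maps $x$ to

$$\mathcal S_C(x,y):=x-\alpha F(x)-Q_C(x-\alpha F(y)).$$

This map is contractive, with a factor that does not depend on $A$.

**Lemma 1 (Contractivity):** Under Assumption 1,

$$\|\mathcal S_C(x,y)-\mathcal S_C(x',y')\|\le\rho\max\{\|x-x'\|,\|y-y'\|\}.$$

In particular, taking $C=\mathbb R^n$, the map $\mathrm{Id}-\alpha F$ is $\rho$-contractive.

*Proof:* Let $\delta=x-x'$, $f=\alpha(F(x)-F(x'))$, $g=\alpha(F(y)-F(y'))$, and let $z$ be the difference of the two $Q_C$ terms. Firm nonexpansiveness gives $\langle z,\delta-g\rangle\ge\|z\|^2$, so

$$\|\delta-f-z\|^2\le\|\delta-f\|^2-\|z\|^2+2\langle z,f-g\rangle\le\|\delta-f\|^2+\|f-g\|^2 .$$

Let $D$ be the maximum in the statement. The right-hand side is at most $(1-2h+\eta^2)D^2+4\eta^2D^2\le(1-h)D^2\le\rho^2D^2$. ■

By (6), the margin must exceed $\eta\|x^k-x^{k-1}\|$, but changing the margin makes the agents move. We control this feedback by measuring their velocity relative to that of the set.

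**Lemma 2 (Relative velocity):** Let Assumption 1 hold, and let $x^{i+1}=\mathcal S_{\mathcal X_i}(x^i,x^{i-1})$ for $i=k,k+1$. Let $v_{k-1},v_k,v_{k+1}$ be vectors such that $\mathrm N_{\mathcal X_k}(p^k)=\mathrm N_{\mathcal X_{k+1}}(p^k+v_k)$, and put $w_i:=\|x^{i+1}-x^i-v_i\|$. Then

$$w_{k+1}\le\rho\max\{w_k,w_{k-1}\}+\eta(\|v_k\|+\|v_{k-1}\|)+\|v_{k+1}-v_k\|,\tag{8}$$

$$\|p^{k+1}-p^k-v_k\|\le w_k+\eta\|x^k-x^{k-1}\|.\tag{9}$$

*Proof:* Let $y=x^k-\alpha F(x^{k-1})$. The condition on the normal cones gives $\mathrm{proj}_{\mathcal X_{k+1}}(y+v_k)=p^k+v_k$, and (9) follows by nonexpansiveness. It also gives $Q_{\mathcal X_{k+1}}(y+v_k)=Q_{\mathcal X_k}(y)$, so

$$x^{k+1}+v_k=(x^k+v_k)-\alpha F(x^k)-Q_{\mathcal X_{k+1}}\big(x^k+v_k-\alpha F(x^{k-1})\big).$$

This point is within $\eta(\|v_k\|+\|v_{k-1}\|)$ of $\mathcal S_{\mathcal X_{k+1}}(x^k+v_k,\,x^{k-1}+v_{k-1})$. By Lemma 1, the latter is within $\rho\max\{w_k,w_{k-1}\}$ of $x^{k+2}$. The triangle inequality yields (8). ■

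## IV. Uncertain Start

### A. Below the Threshold

We shrink the feasible set towards a maximizer $c$ of (3) and let it expand back geometrically.

**Theorem 2 (Safe linear convergence):** Let Assumptions 1 and 2 hold, and let $\alpha\le\alpha^\star/6$. Set

$$q=1-h/8,\qquad\theta_k=q^k/5,\qquad b_k=b-\theta_k(b-Ac).$$

Then the FB algorithm with this margin is safe, and $\|x^k-x^\star\|\le\frac{9G}{\ell h}\,q^k$ for all $k\ge0$.

*Proof:* Put the origin at $c$. Let $R=G/\ell$ and $\tilde F=F+A^\top\bar\lambda$. Then $\alpha G=\eta R$, $r\ge6\eta R$ and $\|x^0\|\le R$. Moreover, $\mathcal X_k=(1-\theta_k)\mathcal X$ and $s\ge\theta_kr$ on $\mathcal X_k$.

Let $u_k=(1-\theta_k)x^0$ and $e_k=\|x^k-u_k\|$. By complementarity, $A^\top\bar\lambda\in\mathrm N_{\mathcal X}(x^0)=\mathrm N_{\mathcal X_k}(u_k)$. Hence

$$\mathrm{proj}_{\mathcal X_k}(u_k+\alpha A^\top\bar\lambda)=u_k,\qquad Q_{\mathcal X_k}(u_k+\alpha A^\top\bar\lambda)=\alpha A^\top\bar\lambda.\tag{10}$$

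We also have $\|u_k-x^0\|\le R/5$, $\|u_{k+1}-u_k\|\le hR/40$ and $\alpha\|\tilde F(u_k)\|\le1.2\eta R$.

*Step 1: the first two iterates.* By (10) and nonexpansiveness, both $\|p^0-u_0\|$ and $\|p^0-x^0\|$ are at most $R/5$. Since $x^1=p^0-\alpha\tilde F(x^0)$, we get $\|x^1-x^0\|\le0.4R$ and $e_1\le0.41R$. Using (10) again,

$$\|x^2-x^1\|\le\alpha\|\tilde F(x^1)\|+e_1+\alpha\|\tilde F(x^0)\|\le0.89R.\tag{11}$$

*Step 2: boundedness.* For $k\ge1$, (10) gives

$$\|\mathcal S_{\mathcal X_k}(u_k,u_{k-1})-u_k\|\le\alpha\|\tilde F(u_k)\|+\alpha\|\tilde F(u_{k-1})\|\le2.4\eta R .$$

By Lemma 1, $e_{k+1}\le\rho\max\{e_k,e_{k-1}\}+2.5\eta R$. Since $h\kappa=\eta$, induction gives $e_k\le5\kappa R$. Furthermore, (10) yields $\|p^k-u_k\|\le e_k+\eta e_{k-1}+1.2\eta R$. Thus $\|p^k\|\le8\kappa R$ for all $k\ge0$.

*Step 3: velocity.* We have $\mathcal X_{k+1}=(1+\varepsilon_k)\mathcal X_k$, where

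$$\varepsilon_k=\frac h8\,\frac{\theta_k}{1-\theta_k}\le\frac{hq^k}{32},\qquad0\le\varepsilon_k-\varepsilon_{k+1}\le\frac{h^2q^k}{200}.$$

So Lemma 2 applies for $k\ge1$ with $v_k=\varepsilon_kp^k$, and $\|v_k\|\le\eta Rq^k/4\le Rq^k/20$. We claim that

$$w_k\le Rq^k,\qquad\text{and hence}\qquad\|x^{k+1}-x^k\|\le1.05Rq^k.\tag{12}$$

For $k=0,1$ this follows from Step 1, because $q\ge0.975$. Suppose that it holds up to some $k\ge1$. By (9), $\|p^{k+1}-p^k\|\le1.26Rq^{k-1}$. Therefore

$$\|v_{k+1}-v_k\|\le(\varepsilon_k-\varepsilon_{k+1})\|p^k\|+\varepsilon_{k+1}\|p^{k+1}-p^k\|\le\tfrac h{20}Rq^{k-1}.$$

Also, $\eta(\|v_k\|+\|v_{k-1}\|)\le\eta^2Rq^{k-1}/2\le hRq^{k-1}/10$. Now (8) gives $w_{k+1}\le(1-h/4)Rq^{k-1}\le Rq^{k+1}$, which proves (12).

*Step 4: safety and convergence.* By (6), $s(x^1)\ge r/5-\eta R\ge0$. For $k\ge1$, (6) and (12) give

$$s(x^{k+1})\ge rq^k/5-1.05\,\eta Rq^{k-1}\ge0 .$$

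By (12), $x^k$ has a limit $x^\infty$, with $\|x^k-x^\infty\|\le9Rq^k/h$. Letting $k\to\infty$ in (6) gives $x^\infty=\mathrm{proj}_{\mathcal X}(x^\infty-\alpha F(x^\infty))$, so $x^\infty=x^\star$. ■

*Remark 1:* If $\ker A$ contains a unit vector $e$, the time constant $8/h$ is optimal up to a constant, even among unsafe rules. Indeed, for $F(x)=\mu(x-x^0)-A^\top\bar\lambda+Ge$, all prices give $\langle e,x^k-x^\star\rangle=(1-h)^kG/\mu$. □

### B. Above the Threshold

To create slack, the coordinator must push the agents into a region where $F$ has not been observed. The uncertainty in that region calls for more slack. For large $\alpha$ this loop is unstable, even if a violation $V$ is tolerated. The proof uses only potential games, so it applies to any partition of $x$ among the agents.

**Theorem 3 (Impossibility):** Let Assumption 2 hold, and let $\alpha>0$ and $V\ge0$ satisfy

$$\kappa>1,\qquad(1-1/\kappa)\,\alpha G\ge24(r+V).\tag{13}$$

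Suppose that a rule ensures $s(x^k)\ge-V$ for all $k$ and all gradient maps $F\in\mathcal G$. Then for

$$F_0(x)=\tfrac{\ell+\mu}2(x-x^0)-A^\top\bar\lambda,$$

whose equilibrium is $x^\star=x^0$, the rule produces $\|x^k-x^\star\|\ge2^kG/\ell$ for all $k\ge1$.

*Proof:* Let $R=G/\ell$, $L=(\ell-\mu)/2$ and $r'=r+V$. Then (13) reads $\alpha L\ge12r'/R$. The function $s+V$ is concave, nonnegative at $x^0$, and at most $r'$ within distance $R$ of $x^0$. Hence

$$s(x)+V\le r'\max\{1,\|x-x^0\|/R\}\qquad\text{for all }x.\tag{14}$$

Let $(x^k)$ be the trajectory for $F_0$, and let $D_k=\|x^k-x^0\|$.

The gradient map $F_0-Ga_j\in\mathcal G$ receives the same first price as $F_0$, and leads to $x^1+\alpha Ga_j$. As $j$ is arbitrary, $s(x^1)+V\ge\alpha G$. By (13) and (14), this forces $r'>0$ and $D_1\ge24R$.

Now suppose that $D_k\ge24R$ and $D_i\le D_k/2$ for all $i<k$. Fix $j$. Rotate the direction of $x^k-x^0$ by at most $30^\circ$ towards the nearer of $\pm a_j$. This gives a unit vector $g$ with

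$$\langle g,x^k-x^0\rangle\ge\tfrac{\sqrt3}2D_k,\qquad|\langle g,a_j\rangle|\ge\tfrac12 .$$

The two maps

$$F_\pm(x)=F_0(x)\pm L\max\{0,\langle g,x-x^0\rangle-D_k/2\}\,g$$

are gradient maps in $\mathcal G$, and they agree with $F_0$ at $x^0,\dots,x^{k-1}$. They therefore generate the same $x^1,\dots,x^k$ and the same $\lambda^k$. One of them increases $a_j^\top x^{k+1}$ by at least $\alpha L\frac{\sqrt3-1}4D_k\ge\alpha LD_k/6$. As $j$ is arbitrary,

$$s(x^{k+1})+V\ge\alpha LD_k/6\ge2r'D_k/R .$$

By (14), $D_{k+1}\ge2D_k$, which closes the induction. ■

Theorem 2, and Theorem 3 with $V=0$, prove Theorem 1(i).

*Remark 2 (Unavoidable violation):* Let Assumptions 1 and 2 hold, with $\kappa\ge2$ and $\alpha\ge96\alpha^\star$. By Theorem 3, every convergent rule violates a constraint by more than $\alpha G/96$ in some game. The FB algorithm with $b_k\equiv b$ attains this order. Indeed, $\|x^1-x^0\|\le\alpha G$, the first inequality in (11) gives $\|x^2-x^1\|\le3.2\alpha G$, and later increments decay geometrically by Lemma 1. By (6), the violation never exceeds $\alpha G$. □

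## V. Settled Start

In this section we tighten the constraints by translation. Since $Q_{\mathcal X-v}(y)=Q_{\mathcal X}(y+v)$, we have

$$\|\mathcal S_{\mathcal X-v}(x,y)-\mathcal S_{\mathcal X-v'}(x,y)\|\le\|v-v'\|,\qquad\inf_{\mathcal X-v}s\ge\min_j a_j^\top v.\tag{15}$$

We first show that any periodic pattern of margins can be reached safely.

**Lemma 3 (Slow deformation):** Let Assumptions 1 and 3 hold. Let $(t_k)$ be a positive sequence of period $P\ge1$, and let $\delta>0$. There are a safe rule and a time $k_0$, independent of $F$, such that for all $k\ge k_0$,

$$x^{k+1}=\mathcal S_{\mathcal X-t_kd}(x^k,x^{k-P}),\qquad\|x^k-x^{k-P}\|\le\delta .$$

*Proof:* We may assume that $\delta\le\min\{s(x^0),\min_kt_k\}$. Choose $\bar d$ with $A\bar d=b-Ax^0$. All constraints of $\mathcal X-\bar d$ are active at $x^0$, and $F(x^0)=-A^\top\bar\lambda$. Hence $\mathcal S_{\mathcal X-\bar d}(x^0,x^0)=x^0$.

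Set $x^k=x^0$ for $k<0$, and define

$$\sigma_k=\min\{1,\max\{0,k/k_0\}\},\qquad d_k=(1-\sigma_k)\bar d+\sigma_kt_kd .$$

Apply (5) with the set $\mathcal X-d_k$ and the forecast $F(x^{k-P})$. Then $x^{k+1}=\mathcal S_{\mathcal X-d_k}(x^k,x^{k-P})$ for all $k\in\mathbb Z$. By Lemma 1 and (15), $e_k:=\|x^k-x^{k-P}\|$ satisfies

$$e_{k+1}\le\rho\max\{e_k,e_{k-P}\}+\tfrac P{k_0}\max_i\|t_id-\bar d\|.$$

Choose $k_0$ so that the last term is at most $h\delta/2$. Then $e_k\le\delta$ for all $k$. Since $Ad_k\ge\delta\mathbf 1$, safety follows from (6) and (15). ■

### A. Geometric Margins

**Theorem 4:** Under Assumptions 1 and 3, the FB algorithm with a suitable margin is safe and has time constant $11(1+K)/h$.

*Proof:* Let $\gamma=h/(11(1+K))$ and fix $t>0$. Apply Lemma 3 with $P=1$, constant margin $t$ and $\delta=\gamma\nu t$, and relabel time $k_0$ as $0$. From then on, use $\mathcal X_k=\mathcal X-t_kd$ with $t_k=(1-\gamma)^kt$.

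Lemma 2 applies for $k\ge0$, with $v_k=\gamma t_kd$ for $k\ge-1$. It gives

$$w_{k+1}\le\rho\max\{w_k,w_{k-1}\}+(2\eta+\gamma)\gamma\nu t_{k-1}.$$

The bound $w_k\le9\kappa\gamma\nu t_k$ holds for $k=-1,0$ by the choice of $\delta$. It propagates because $2\eta+\gamma\le9\kappa h/4$ and $1-h/4\le(1-\gamma)^2$. Using $\eta\kappa\nu=K/h$, we obtain

$$\eta\|x^k-x^{k-1}\|\le10\eta\kappa\gamma\nu t_{k-1}\le\tfrac{10}{11}t_{k-1}\le t_k .$$

By (6) and (15), the rule is safe. The increments decay like $(1-\gamma)^k$, and the limit is $x^\star$ as in Theorem 2. ■

### B. Rehearsed Descents

The time constant in Theorem 4 is linear in $\nu$. To make it logarithmic, the coordinator learns a list of prices that approaches the equilibrium quickly. It learns one price at a time, and after each trial it retreats along a list learned earlier.

**Theorem 5:** Under Assumptions 1 and 3, there is a safe rule with time constant $162\,h^{-2}\log(17\nu/h)$.

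*Proof:* Set

$$q=1-h/4,\qquad B=16\nu/h,\qquad M=17\nu/h,\qquad P=\lceil8h^{-1}\log M\rceil .$$

Then $\rho\le q^2$, $M\ge B+3$ and $q^P\le M^{-2}$. Let $\mathcal T_t(y):=\mathcal S_{\mathcal X-td}(y,y)\in\mathcal X-td$. Since $\mathcal T_0(x^\star)=x^\star$, Lemma 1 and (15) give

$$\|\mathcal T_t(y)-x^\star\|\le\rho\|y-x^\star\|+\nu t,\qquad s(\mathcal T_t(y))\ge t.\tag{16}$$

Call a list of $P$ prices a *descent at scale $D$* if it has the following property. When it is played from any point within $D$ of $x^\star$, all resulting iterates are feasible and within $MD$ of $x^\star$, and the last one is within $D/M$ of $x^\star$. We will use repeatedly that two trajectories driven by the same prices approach each other by the factor $\rho$ per step.

*Step 1: a sufficient condition.* Given $D>0$, put $t_i=3Dq^i$ and $\delta=Dq^P$. Suppose that a list of $I\le P$ prices generates points $y^0,\dots,y^I$ with

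$$\|y^{i+1}-\mathcal T_{t_i}(y^i)\|\le\delta,\qquad0\le i<I.\tag{17}$$

Since $\nu t_i+\delta\le4\nu Dq^i$ and $\rho B+4\nu=qB$, (16) gives

$$\|y^i-x^\star\|\le\rho^i\|y^0-x^\star\|+BDq^i\quad(i\le I),\qquad s(y^{i+1})\ge2Dq^i\quad(i<I).\tag{18}$$

If $I=P$ and $\|y^0-x^\star\|\le D$, the list is a descent at scale $D$. Indeed, from any start within $D$ of $x^\star$, the $i$-th iterate is within $2D\rho^i$ of $y^i$. For $i\ge1$ it is therefore feasible and within $(B+3)Dq^i\le MDq^i$ of $x^\star$.

*Step 2: the first descent.* Fix any $D>0$. Apply Lemma 3 with the periodic extension of $t_0,\dots,t_{P-1}$ and with $\delta$ as in Step 1. Record the prices and the iterates $y^0,\dots,y^P$ of one full period after time $k_0$. The forecast error changes each step by at most $\eta\delta$, so (17) holds. Since $\|y^P-y^0\|\le\delta$, (18) gives

$$(1-\rho^P)\|y^0-x^\star\|\le(B+1)Dq^P,$$

and so $\|y^0-x^\star\|\le D$. The recorded list is thus a descent at scale $D$, and the current state is within $D$ of $x^\star$.

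*Step 3: from one scale to the next.* Suppose that the coordinator holds a descent $E$ at scale $MD$, and that the state is within $MD$ of $x^\star$. It plays $E$, reaching a point $y^0$ with $\|y^0-x^\star\|\le D$. Any later play of $E$ from within $MD$ of $x^\star$ ends within $2MD\rho^P\le\delta$ of $y^0$.

Assume that it has found prices $\pi_0,\dots,\pi_{I-1}$, with $0\le I<P$, whose trajectory $y^0,\dots,y^I$ satisfies (17). Assume also that it has just played $E$. It now plays these $I$ prices. The iterates stay within $\delta$ of the points $y^i$, so they are feasible by (18). They also stay within $(B+2)D\le MD$ of $x^\star$. Let $x$ be the point reached, so that $\|x-y^I\|\le\delta$.

From $x$ the coordinator can safely play $E$ again. The first step of $E$ reveals $AF(x)$. Using (5), the coordinator computes and stores $\pi_I\ge0$ such that

$$\alpha A^\top\pi_I=Q_{\mathcal X-t_Id}(x-\alpha F(x)).$$

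The point $y^{I+1}:=y^I-\alpha F(y^I)-\alpha A^\top\pi_I$ is within $\rho\|x-y^I\|\le\delta$ of $\mathcal T_{t_I}(y^I)$. Hence (17) extends to $I+1$.

After $P$ such rounds, Step 1 shows that $(\pi_0,\dots,\pi_{P-1})$ is a descent at scale $D$. The state is then within $D$ of $x^\star$, so the construction can be repeated.

*Step 4: the rate.* Step 3 takes at most $P+P(2P-1)=2P^2$ iterations. It stays within $M^2D$ of $x^\star$ and divides the scale by $M$. Repeating it gives the time constant $2P^2/\log M\le162h^{-2}\log M$. ■

### C. A Lower Bound

**Theorem 6:** Let Assumption 1 hold and $\kappa\ge2$. Let $A$ have full row rank, with $n>m$. There is a settled start from which the time constant of every safe rule satisfies

$$\tau\ge\frac13\left(\frac1h+\frac{\log(1+hK/36)}{h^2}\right).\tag{19}$$

*Proof:* We construct a game with a coordinate that prices cannot move directly, and that is driven away from its equilibrium value by any slack.

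*Step 1: the game.* Translate so that $b=0$. Let $u=d/\nu$, let $e\in\ker A$ be a unit vector, and let $L=(\ell-\mu)/3$. The optimality conditions of (4) give $d=A^\top y$ for some $y\ge0$ with $\mathbf 1^\top y=\nu^2$. Hence $u\perp e$ and

$$-\langle u,x\rangle\ge\nu\,s(x)\qquad\text{for all }x.\tag{20}$$

For $\zeta\le1$ and $1\le j\le m$, define

$$H=\mu I+\tfrac L4(I-ee^\top)+L(eu^\top-ue^\top),$$

$$F_{\zeta,j}(x)=Hx-L\max\{0,\zeta-\langle e,x\rangle\}(a_j+e).$$

Take $x^0=e-(\mu/L)u$. Then $s(x^0)>0$ and $Hx^0=-(\mu^2/L+\mu/4+L)u$. So $Hx^0=-A^\top\bar\lambda$ for a positive multiple $\bar\lambda$ of $y$, and the start is settled.

We check that $H$ and all $F_{\zeta,j}$ belong to $\mathcal G$. They agree at $x^0$. Their increments along a vector $v$ have the form $(H+\theta L(a_j+e)e^\top)v$ with $\theta\in[0,1]$. This matrix has norm at most $\mu+(\frac14+1+\sqrt2)L\le\ell$. Since $a_j\perp e$, its quadratic form is at least

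$$\mu\|v\|^2+\theta L\big(\tfrac12\langle a_j,v\rangle+\langle e,v\rangle\big)^2\ge\mu\|v\|^2 .$$

*Step 2: progress forces slack.* Run a safe rule on $F=H$, for which $x^\star=0$. Put $z_k=\langle e,x^k\rangle$ and $\zeta_k=\min_{i\le k}z_i$. By (1) and (20),

$$z_{k+1}\ge(1-h)z_k+\alpha L\nu\,s(x^k),\qquad z_0=1.\tag{21}$$

In particular, $z_k>0$. For $k\ge1$, the map $F_{\zeta_{k-1},j}$ agrees with $H$ at $x^0,\dots,x^{k-1}$. It therefore leads to the same $x^k$ and $\lambda^k$, but it increases $a_j^\top x^{k+1}$ by $\alpha L(\zeta_{k-1}-\zeta_k)$. Safety for all $j$ requires $s(x^{k+1})\ge\alpha L(\zeta_{k-1}-\zeta_k)$. With $K':=\alpha^2L^2\nu\ge K/36$, (21) gives

$$z_{k+2}\ge(1-h)^2z_k+K'(\zeta_{k-1}-\zeta_k).\tag{22}$$

*Step 3: summation.* Let $\hat h=-\log(1-h)$ and $g_k=\log(\zeta_{k-1}/\zeta_k)$. By (21), $0\le g_k\le\hat h$. If $g_k>0$, then $z_k=\zeta_k$. So $\zeta_{k-1}-\zeta_k\ge g_kz_k$ in all cases. From (22) and the concavity of the logarithm,

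$$\log\frac{z_{k+2}}{z_k}\ge-2\hat h+\log(1+K'g_k)\ge-2\hat h+\Lambda g_k,\qquad\Lambda:=\frac{\log(1+K'\hat h)}{\hat h}.$$

Sum over $k=1,\dots,N$ and use $\sum_kg_k=-\log\zeta_N\ge-\log z_N$. This gives

$$\log z_{N+2}+\log z_{N+1}+\Lambda\log z_N\ge\log(z_1z_2)-2N\hat h .$$

Since $z_N\le\|x^N-x^\star\|$, dividing by $N$ and letting $N\to\infty$ yields $\tau\ge(2+\Lambda)/(2\hat h)$. Finally, $h\le\hat h\le9h/8$ gives (19). ■

*Proof of Theorem 1(ii):* If $hK\le1$, then $\log(1+hK/36)\ge hK/37$, so (19) matches Theorem 4. If $K\ge h^{-2}$, then $5\le1/h\le hK\le\nu$ and $\nu/h\le K/h^3\le(hK)^5$. Hence $\log(1+hK/36)\asymp\log\nu\asymp\log(17\nu/h)$, and (19) matches Theorem 5. ■

## VI. Example: Orthogonal Constraints

In the Cournot game of [1], each decision variable enters exactly one market. After scaling, $AA^\top=I$, so $\nu=\sqrt m$ and the price update is (7). We evaluate our results for such constraints, with $n>m$, $\kappa\ge2$ and unknown costs in $\mathcal G$.

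Suppose first that all markets are saturated, i.e., $Ax^0=b$, and that the costs then change. In this case $r=G/(\ell\sqrt m)$, so

$$\alpha^\star=\frac1{\ell\sqrt m},$$

however small the change $G$ is. The stepsize condition for convergence in [1] does not involve $m$. In contrast, any fixed stepsize rules out safe convergence once $m$ is large enough.

Suppose next that the start is settled. For $\alpha=\mu/(5\ell^2)$, Theorem 1(ii) gives

$$\tau^\star\asymp\kappa^2+\sqrt m\quad\text{if }\sqrt m\le125\kappa^4,\qquad\qquad\tau^\star\asymp\kappa^4\log m\quad\text{if }\sqrt m\ge625\kappa^6.$$

Agents with a smaller stepsize can sometimes be steered faster. Let $\kappa^2\le\sqrt m\le\kappa^6$. With $\alpha=1/(5\ell m^{1/4})$, Theorem 4 gives the time constant $58\kappa m^{1/4}$. No stepsize allowed by Assumption 1 improves this order. Indeed, if $hK\le1$, the bound (19) is of order $(1+K)/h\ge2\kappa m^{1/4}$. If $hK>1$, it is at least of order $h^{-2}\ge\kappa^4\ge\kappa m^{1/4}$.

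## VII. Extensions and Outlook

We have located, up to absolute constants, the largest stepsize at which gradient play can be priced safely and convergently from an uncertain start. We have also found the optimal asymptotic rate from a settled start, except for $1/h<K<1/h^2$. In that range, Theorems 5 and 6 differ by a factor $O(\log(1/h))$.

The rates in Section V ignore the finite initial phase of Lemma 3, whose length we have not optimized. Theorem 6 uses a non-potential game with scalar actions, so potential games may admit better rates. Local constraints are not covered, because a local projection prevents the coordinator from recovering $AF(x^k)$ from the loads. Finally, in the stochastic setting of [1], the sampling error would add to the forecast error in (6). The best joint choice of margins and batch sizes for safety with high probability remains open.
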